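# The effect of priors on Restricted Boltzmann Machines with an extensive hidden layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher Restricted Boltzmann Machine (RBM) with $N$ binary visible units and $P=\gamma N$ hidden units supplies $M=\alpha N$ examples to a student. Its weights and hidden units have priors ranging from binary to Gaussian. For one hidden unit, Manzan and Tantari found a triple point $\alpha_c$ below which nothing is learned. We prove that, above an explicit temperature, an extensive hidden layer turns the region $\alpha+\gamma<\alpha_c$ into a learning phase, and we solve this phase exactly.

In this phase the dataset can be coupled to that of a Hopfield teacher with Gaussian weights so that only $o(N^2)$ entries differ. We compute the free energy, the mutual information and the optimal generalization error. No student can retrieve any teacher pattern, yet the data distribution is partly learned, and a spectral student with Gaussian hidden units is optimal for every teacher. With Gaussian priors the solution holds for all $\alpha$. With non-Gaussian hidden units or binary weights it fails at large $\alpha$.

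**Highlights**

- An exact learning curve is proved for an RBM with order $N^2$ weights.
- When $M+P<\alpha_cN$, the data depend on the priors through a single number.
- In this phase the student generalizes without retrieving any pattern.
- Gaussian hidden units are optimal for the student there, whatever the teacher's priors.

## 1. Introduction

An RBM couples $N$ visible units $s$ to $P$ hidden units $\tau$ through weights $\xi$, with joint law

$$
P(s,\tau\mid\xi)\propto P(s)P(\tau)\exp\Big(\sqrt{\beta/N}\sum_{i,\mu}\xi_i^\mu s_i\tau_\mu\Big).
$$

The *direct problem* asks for the properties of this law at fixed random weights. Its natural regime is $P\propto N$, and it has been studied there for many priors [2–4].

The *inverse problem* asks what a student can learn from examples generated by a teacher. Its theory has been developed for a bounded number of hidden units. Replica calculations give the critical dataset size [5] and indicate that it does not depend on $P$ when the patterns are uncorrelated [6,7]. Manzan and Tantari [1] therefore set $P=1$, and determine how the priors move this size and the surrounding phases. Rigorous results on training also assume bounded $P$ [8].

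Extensively many parameters have been treated in neighbouring models. These include spherical Boltzmann machines [9] and node-wise estimators for the inverse Ising problem [10]. For matrix denoising with Gaussian noise, the rotationally invariant case is solved [11]. Barbier, Camilli, Ko and Okajima [12] conjectured a prior-independent phase for that model, and proved that it cannot extend to all signal strengths. An RBM adds two obstacles: the data are discrete, and the likelihood contains the partition function of a spin glass raised to the power $-M$.

We treat the inverse problem with $P\propto N$ and $M\propto N$. The main idea is that one hidden unit, seen against all the others, is a rank-one signal. Below its detection threshold, the likelihood ratio of this signal does not depend on its priors. The units can therefore be made Gaussian one at a time, as in Lindeberg's method. The rank-one step adapts the second moment method for spiked matrices [13] and its expansion by degree [14]. The resulting Gaussian teacher is solved using covariance shrinkage [15], the link between information and logarithmic energy [11], and universality of message passing [16].

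Section 2 defines the model and Section 3 gives the free energy. Sections 4 and 5 treat the Bayes optimal and mismatched settings. All proofs are in the appendices.

## 2. The teacher-student framework

Following [1], let $P_\Omega$ be the law of $\sqrt\Omega\,g+\sqrt{1-\Omega}\,\epsilon$, where $g$ is standard Gaussian, $\epsilon$ is an independent uniform sign and $\Omega\in[0,1]$. The teacher has $P=\lfloor\gamma N\rfloor$ patterns with i.i.d. entries of law $P_{\Omega_\xi}$. Its hidden prior is $P_{\Omega_\tau}$.

Put $u_\mu=\xi^\mu/\sqrt N$ and $b_\mu=\sqrt\beta\,u_\mu$. With $p_0$ uniform on $\{\pm1\}^N$, an example has law

$$
p_\xi(s)=\frac{p_0(s)}{z(\xi)}\prod_{\mu=1}^P f(b_\mu\cdot s),\qquad f(y)=\int e^{\tau y}P_{\Omega_\tau}(d\tau).
$$

The dataset $S$ is the $N\times M$ matrix of $M=\lfloor\alpha N\rfloor$ independent examples. We write $\mathbb P$ for its law averaged over $\xi$, and $\mathbb P_0=p_0^{\otimes M}$.

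We assume throughout that the teacher's temperature satisfies

$$
T=1/\beta>9(1+\sqrt\gamma)^2. \tag{H}
$$

Let $\rho(d\tau)\propto e^{\beta\tau^2/2}P_{\Omega_\tau}(d\tau)$, and set

$$
d=\int\tau^2d\rho=\frac{1-\beta\Omega_\tau^2}{(1-\beta\Omega_\tau)^2},\qquad t=\beta d,\qquad \alpha_c=t^{-2}.
$$

The number $\alpha_c$ is the load at the triple point of [1].

The *reference teacher* has $\Omega_\xi=\Omega_\tau=1$ and inverse temperature $\beta_*=t/(1+t)$. It is a Hopfield model with Gaussian patterns and has the same value of $t$. Since $d\le1/(1-\beta)$, we have $\beta_*\le\beta$. Its dataset law is $\mathbb P^*$.

The partition function of the posterior is $Z(S)=\mathbb P(S)/\mathbb P_0(S)$. We study the free energy and the optimal generalization error,

$$
\Phi_N=\frac1{N^2}\mathbb E\log Z(S),\qquad
\varepsilon_N=\frac1N\inf_{\hat p}\mathbb E\,\mathrm{KL}(p_\xi\,\|\,\hat p_S).
$$

The infimum runs over all students, that is, all maps from datasets to laws on $\{\pm1\}^N$. It is attained by the posterior average of $p_\xi$.

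## 3. Free energy and spectral equations

Let $c=1+\gamma t$ and $J=\beta_*\sum_\mu u_\mu u_\mu^\top$. Let $\nu$ be the limiting spectral law of $(c-J)^{-1}$, an explicit image of the Marchenko–Pastur law. We will show that $\nu$ is the spectrum of the teacher's covariance.

For $a>0$ and $\operatorname{Im}z>0$, let $\omega_a(z)$ be the solution with negative imaginary part of

$$
z=\frac1\omega+\int\frac{\sigma\,\nu(d\sigma)}{1-a\sigma\omega}. \tag{1}
$$

Let $\pi_a$ be the probability measure with $\int\pi_a(d\lambda)/(z-\lambda)=(1-a)/z+a\omega_a(z)$. Define

$$
\sigma_a(\lambda)=\frac1{a\lambda|\omega_a(\lambda+i0)|^2}\quad(\lambda>0),\qquad
j(a)=-\frac12\int\log\sigma_a\,d\pi_a. \tag{2}
$$

For $a<1$ the measure $\pi_a$ has an atom at zero, and $\sigma_a(0)$ is fixed by $\int\sigma_a\,d\pi_a=1$. The function $\sigma_a$ is the Ledoit–Péché shrinkage [15].

**Theorem 1.** *For the reference teacher and every $\alpha>0$,*

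$$
\lim_{N\to\infty}\Phi_N=\int_0^\alpha j(a)\,da .
$$

This solves the Bayes optimal inverse Ising problem with Wishart couplings, under (H), at every load.

## 4. Exploring arbitrary priors: the Bayes optimal setting

Let $\mathcal L$ be the law of $\sqrt\beta\,\tau+g$, with $\tau\sim\rho$ and $g$ an independent standard Gaussian. Put

$$
h=\mathrm{KL}\big(\mathcal L\,\|\,\mathcal N(0,1)\big)=\tfrac12\big(t-\log(1+t)\big)+h_0,\qquad
h_0=\mathrm{KL}\big(\mathcal L\,\|\,\mathcal N(0,1+t)\big).
$$

Thus $h_0>0$ exactly when $\Omega_\tau<1$.

### 4.1. The prior-free phase

**Theorem 2.** *Let $\Omega_\xi,\Omega_\tau\in[0,1]$ and $\alpha+\gamma<\alpha_c$.*

*(i) There is a coupling of $S\sim\mathbb P$ and $S^*\sim\mathbb P^*$ in which the expected number of differing entries is $o(N^2)$.*

*(ii) We have $\Phi_N\to\int_0^\alpha j(a)\,da$, and*

$$
\frac{I(\xi;S)}{N^2}\to\mathcal I(\alpha):=\int_0^\alpha\big(\gamma h-j(a)\big)\,da .
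$$

*For almost every such $\alpha$, also $\varepsilon_N\to\gamma h-j(\alpha)$.*

*If $\Omega_\xi=\Omega_\tau=1$, no restriction on $\alpha$ is needed.*

The condition reads $M+P<\alpha_cN$, so each hidden unit counts as one example. At $\gamma=0$ it becomes the triple point of [1].

Unlike in the case $P=1$, the error falls below its initial value $\gamma h$ as soon as $\alpha>0$. Indeed, Appendix C gives $\int\lambda\sigma_a\,d\pi_a=a/(1-\gamma t^2)$, whereas $\int\lambda\,d\pi_a=a$. Hence $\sigma_a$ is not constant, and $j(a)>0$ by Jensen's inequality.

### 4.2. The end of the phase

The weight prior does not appear in the learning curve. The hidden prior enters only through $t$ and an additive floor $\gamma h_0$. This cannot persist for large datasets.

**Theorem 3.** *If $\Omega_\tau<1$ or $\Omega_\xi=0$, then $\limsup_N I(\xi;S)/N^2<\mathcal I(\alpha)$ for all sufficiently large $\alpha$.*

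For these priors the solution therefore ends at a finite load $\alpha_*\ge\alpha_c-\gamma$. For Gaussian priors it never ends.

## 5. Exploring arbitrary priors: the mismatched setting

The student may now have any priors, any inference temperature and any training algorithm. Put $Y=SS^\top/N$.

**Theorem 4.** *Let $\Omega_\xi,\Omega_\tau\in[0,1]$, $\alpha+\gamma<\alpha_c$ and $\delta>0$.*

*(i) Suppose that a student outputs polynomially many unit vectors $w_\ell$. With probability tending to one,*

$$
\max_{\ell,\mu}|w_\ell\cdot u_\mu|\le N^{-1/4+\delta}.
$$

*(ii) There is a Lipschitz function $\varphi$, depending only on $(\alpha,\gamma,t,\delta)$, such that the machine*

$$
p_\varphi(s)\propto\exp\big(-\tfrac12 s\cdot\varphi(Y)s\big)
$$

*satisfies $\limsup_N N^{-1}\mathbb E\,\mathrm{KL}(p_\xi\|p_\varphi)\le\gamma h-j(\alpha)+\delta$.*

The function $\varphi$ approximates $1/\sigma_\alpha$. Adding a multiple of the identity to the couplings does not change $p_\varphi$. So $p_\varphi$ is an RBM with $N$ Gaussian hidden units, trained by one diagonalization.

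Manzan and Tantari observed that Gaussian hidden units are a robust choice for the student. In this phase they are optimal, even when the teacher is entirely binary.

## 6. Conclusions

An extensive hidden layer separates two notions of learning that coincide for $P=1$. Below $\alpha_c-\gamma$ the student improves its model of the data at an exactly known rate, while every teacher pattern remains invisible.

Condition (H) is not optimal; it serves mainly to provide a Poincaré inequality for the teacher. We have not located $\alpha_*$ exactly, nor proved that patterns are retrieved beyond it. The natural conjecture is that Theorem 2 holds whenever $T>\Omega_\tau$ and $\alpha+\gamma<\alpha_c$.

## Appendix A. Cavity estimates

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of $|\cdot|$. An event holds *w.o.p.* if it fails with probability $O(N^{-A})$ for every $A$.

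Fix $\theta$ with $\sqrt\beta(1+\sqrt\gamma)<\theta<1/3$, and put

$$
K=(1-2\theta)^{-1}<3,\qquad \chi=(1-\gamma t^2)^{-1}.
$$

By (H), $\beta<1/9$, $t<1/8$, $\gamma t<1/8$ and $t^2\chi<1/63$.

A *hybrid* machine has at most $P$ hidden units, each of the teacher's type or of the reference type. Both types have $\beta_\mu d_\mu=t$. Let $B$ be the matrix with columns $b_\mu$. The moments of $P_\Omega$ are bounded by the Gaussian ones, so the trace method gives $\|B\|\le\theta$ and $\|J\|\le\theta^2$ w.o.p. We work on this event. All expectations below involve quantities bounded by polynomials in $N$ and $\|B\|$, so its complement is negligible.

Put $x=(s,\tau)$ and $\Lambda(y)=\log\langle e^{y\cdot x}\rangle$, where $\langle\cdot\rangle$ is the Gibbs average. Let $\langle\cdot\rangle_y$ be the average tilted by $e^{y\cdot x}$. Set

$$
T_k=\nabla^k\Lambda(0),\qquad \Sigma=\langle ss^\top\rangle,\qquad \chi_N=\operatorname{tr}\Sigma^2/N.
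$$

The function $\Lambda$ is even, so $T_k=0$ for odd $k$.

**Lemma A.1.** *For every $y$:*

*(a) $0\preceq\nabla^2\Lambda(y)\preceq K$.*

*(b) For $k\ge1$ and any observable $G$, $|\nabla_y^k\langle G\rangle_y|\le C_k\operatorname{Var}_y(G)^{1/2}$. In particular $|\nabla^{k+1}\Lambda(y)[v]|\le C_k|v|$ and $|T_k|\le C_k\sqrt N$. At $y=0$, $\operatorname{Var}(x\cdot Ax)\le C|A|^2$.*

*(c) If $G$ is a function of $M$ independent examples and $r\ge2$, then*

$$
\|G-\langle G\rangle\|_r\le C_r\Big\|\Big(\sum_e(G-G^e)^2\Big)^{1/2}\Big\|_r ,
$$

*where $G^e$ is $G$ with entry $e$ flipped.*

*Proof.* Replace the Gaussian part of each hidden unit by a normalized sum of $n$ signs. Then $x$ is the image of an Ising configuration under a matrix with orthonormal rows, and the Ising coupling matrix has norm at most $\theta$. All exponential moments converge as $n\to\infty$. It therefore suffices to treat Ising models.

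We use [17, Theorem 1]. If the couplings have spectrum in an interval of length $\ell<1$, then under every external field

$$
(1-\ell)\operatorname{Var}G\le\sum_i\langle\operatorname{Var}_iG\rangle, \tag{3}
$$

where $\operatorname{Var}_i$ is the conditional variance in spin $i$. This gives (a).

For (c), center $G$ and apply (3) to $G$ and to $|G|^{r/2}$. Use $\langle\operatorname{Var}_eH\rangle\le\langle(H-H^e)_+^2\rangle$ and Hölder's inequality.

For (b), define the tensor

$$
A_k(x)=\nabla_w^k\,e^{w\cdot x-\Lambda(y+w)+\Lambda(y)}\big|_{w=0}.
$$

Then $\nabla^k\langle G\rangle_y=\langle GA_k\rangle_y$, and $\langle A_k\rangle_y=0$ for $k\ge1$. For a symmetric tensor $U$ we have $\partial_{x_i}(U\cdot A_k)=k\,U[e_i]\cdot A_{k-1}$. By Taylor's formula, flipping spin $i$ changes $U\cdot A_k$ by a combination, with bounded coefficients, of the terms $U[e_i^{\otimes l}]\cdot A_{k-l}$ for $1\le l\le k$.

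Since $\sum_i|U[e_i^{\otimes l}]|^2\le|U|^2$, induction and (3) give $\langle(U\cdot A_k)^2\rangle_y\le C_k|U|^2$. Part (b) follows by Cauchy–Schwarz. ∎

Call a bounded sequence of vectors $u$ *generic* if $|T_k[u,u]|\to0$ for each $k\ge3$.

**Lemma A.2.** *(a) Let $u_i=c_i\zeta_i/\sqrt N$, with $|c_i|\le1$ and with $\zeta_i\sim P_{\Omega_i}$ independent of each other and of the machine. Then $u$ is generic w.o.p.*

*(b) Let $u,u'$ be generic, and put $w=\lambda u+\lambda'u'$ and $\bar w=\lambda u-\lambda'u'$. Locally uniformly in $(\lambda,\lambda')$, the following tend to zero in norm:*

$$
\Lambda(w)-\tfrac12w\cdot T_2w,\qquad \nabla\Lambda(w)-T_2w,\qquad
\tfrac12\nabla^2\Lambda(w)+\tfrac12\nabla^2\Lambda(\bar w)-T_2 .
$$

*Proof.* (a) The tensor $T_k[u,u]$ has variance at most $C|T_k|^2/N^2=O(1/N)$. Its mean is

$$
N^{-1}\nabla_y^{k-2}\sum_ic_i^2\big(\langle x_i^2\rangle_y-(\partial_i\Lambda(y))^2\big)\Big|_{y=0}.
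$$

The first part has norm $O(N^{-1/2})$ by Lemma A.1(b). By Leibniz's rule, the second part is $N^{-1}$ times a sum of contractions of two tensors $T_l$ over one index. One factor has Hilbert–Schmidt norm $O(\sqrt N)$, and the other is a bounded operator in that index. So this part is also $O(N^{-1/2})$. Hypercontractivity gives the probability bound.

(b) Every Taylor coefficient in $(\lambda,\lambda')$ of the three functions is either zero or a contraction of some $T_k[u,u]$ or $T_k[u',u']$, $k\ge3$, with bounded vectors. Here we use that odd $T_k$ vanish. So every coefficient tends to zero.

The entire function $\langle e^{w\cdot x}\rangle$ is locally bounded on $\mathbb C^2$, by Lemma A.1(a). Along subsequences it therefore converges to the exponential of a quadratic form. In particular it stays away from zero on each polydisc. The functions $\langle xe^{w\cdot x}\rangle$ and $\langle(xx^\top-T_2)e^{w\cdot x}\rangle$ are locally bounded in norm, by Lemma A.1(b).

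The three functions are thus holomorphic and uniformly bounded on each polydisc for large $N$. Cauchy's estimates conclude the proof. ∎

**Adding a hidden unit.** Let a new unit have normalized pattern $u=N^{-1/2}(\sqrt{\Omega_\xi}\,g+\sqrt{1-\Omega_\xi}\,\epsilon)$, and put $b=\sqrt\beta u$. Here the parameters are those of its type. Call $u$ *good* if it is generic and

$$
|u|^2-1,\quad |g|^2/N-1,\quad u\cdot\Sigma u-1,\quad|\Sigma u|^2-\chi_N,\quad\max_i|(\Sigma u)_i|
$$

are all $o(1)$. With tolerances that decrease slowly enough, $u$ is good w.o.p., by Lemma A.2 and the Hanson–Wright inequality.

The new unit multiplies the law of $s$ by

$$
L_u(s)=f(b\cdot s)/\langle f(b\cdot s)\rangle .
$$

The new law is the mixture of the tilts $\langle\cdot\rangle_{\tau b}$, with $\tau$ drawn from $\rho_u(d\tau)\propto e^{\Lambda(\tau b)}P_{\Omega_\tau}(d\tau)$.

For good $u$ we have $K|b|^2\le4/9$. Hence the integrals over $\tau$ below are dominated by polynomials times $e^{4\tau^2/9}$, which are integrable under every $P_\Omega$. Lemma A.2 gives $\rho_u\to\rho$ and, with errors measured in $|\cdot|$,

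$$
\langle\tau s\rangle_{\rm new}=d\,\Sigma b+o(1),\qquad
\Sigma_{\rm new}=\Sigma+t\,\Sigma uu^\top\Sigma+o(1). \tag{4}
$$

**Proposition A.3.** *For a hybrid with $P$ or $P-1$ units, w.o.p.,*

$$
\chi_N=\chi+o(1),\qquad|\Sigma-(c-J)^{-1}|^2=o(N).
$$

*For the teacher, $P^{-1}\log z\to\log\mathbb Ef(\sqrt\beta g)$ in probability, and $P^{-1}\mathbb E\,\mathrm{KL}(p_\xi\|p_0)\to h$.*

*Proof.* W.o.p., every row and column of $B$ is generic for the machine from which it has been removed, and every column is good. By (4),

$$
\beta_\mu|\langle\tau_\mu s\rangle|^2=t^2\chi_N+o(1).
$$

Now remove visible unit $i$, whose row of $B$ is $v$. In the full machine the remaining units feel the field $s_iv$. By Lemma A.2, the vector $(\Sigma_{il})_{l\ne i}$ equals $\langle s\tau^\top\rangle^{(i)}v+o(1)$. The cavity covariance differs from the full one by $O(1)$ in $|\cdot|$. Concentration of quadratic forms in $v$ then gives

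$$
\sum_{l\ne i}\Sigma_{il}^2=\frac1N\sum_\mu\beta_\mu|\langle\tau_\mu s\rangle|^2+o(1)=\gamma t^2\chi_N+o(1).
$$

Averaging over $i$ yields $\chi_N=1+\gamma t^2\chi_N+o(1)$, which is the first claim.

Next, (4) gives $\Sigma u_\mu=(1+t)\Sigma^{(\mu)}u_\mu+o(1)$, where $\Sigma^{(\mu)}$ is independent of $u_\mu$. Put $\Gamma=\gamma t(1+t)$. Expanding one factor $J$ into its rank-one terms gives

$$
\tfrac1N\operatorname{tr}\Sigma J\to\gamma t,\qquad
\tfrac1N\operatorname{tr}\Sigma J\Sigma\to\Gamma\chi,\qquad
\tfrac1N\operatorname{tr}(\Sigma J)^2\to\gamma t^2+\Gamma^2\chi .
$$

Therefore

$$
\tfrac1N\operatorname{tr}\big(\Sigma(c-J)-1\big)^2\to\chi(c-\Gamma)^2+\gamma t^2-1=0 .
$$

The trace equals $|(c-J)^{1/2}\Sigma(c-J)^{1/2}-1|^2$, and $c-J\succeq1-\theta^2$. This proves the second claim.

Finally, for a good pattern, $b\cdot s$ converges in law to $\mathcal N(0,\beta)$ under the cavity measure, and $\langle f(b\cdot s)^2\rangle$ is bounded. Adding the units one by one gives the limit of $P^{-1}\log z$. Removing one unit gives $\langle\log f(b_\mu\cdot s)\rangle\to\mathbb E[f\log f]/\mathbb Ef$, with argument $\sqrt\beta g$. The difference of these two limits is $h$. ∎

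## Appendix B. Replacing one hidden unit

Fix a background hybrid with $P-1$ units, satisfying $\|B\|\le\theta$ and $\chi_N=\chi+o(1)$. Let $Q$ be the law of $M$ examples from it. For a new unit of type $i\in\{1,2\}$, teacher or reference, put

$$
Z_i(S)=\mathbb E_u\Big[1_{u\ \rm good}\prod_{a=1}^ML_u(s^a)\Big].
$$

The condition $\alpha+\gamma<\alpha_c$ is equivalent to $\alpha t^2\chi<1$.

**Proposition B.1.** *If $\alpha t^2\chi<1$, then $Z_1$ and $Z_2$ are bounded in $L^2(Q)$, and $\|Z_1-Z_2\|_{L^2(Q)}\to0$, uniformly over such backgrounds.*

*Proof.* Take independent patterns $u,u'$ of any two types, and put $q=u\cdot\Sigma u'$. Write $\mathbb E^\circ$ for expectation restricted to the event that both are good. With $v=\tau b$ and $v'=\tau'b'$,

$$
k(u,u'):=\langle L_uL_{u'}\rangle=\iint e^{D}\,\rho_u(d\tau)\rho_{u'}(d\tau'),\qquad
D=\Lambda(v+v')-\Lambda(v)-\Lambda(v').
$$

Lemma A.1 gives $|D|\le K|v||v'|$. Including the densities of $\rho_u$ and $\rho_{u'}$, the integrand is at most $e^{4(\tau^2+\tau'^2)/9}$ with respect to the priors. This justifies dominated convergence throughout.

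*Step 1: large overlaps.* We show that

$$
\mathbb E^\circ k^{\lfloor\alpha'N\rfloor}\le e^{o(N)}\qquad\text{whenever }\alpha't^2\chi<1. \tag{5}
$$

For good pairs, Lemma A.2 gives $D=\sqrt{\beta\beta'}\,\tau\tau'q+o(1)$. The law $\rho$ is a centered Gaussian plus an independent multiple of a sign, so $\int e^{\lambda\tau}d\rho\le e^{d\lambda^2/2}$. Hence

$$
k\le(1-t^2q^2)^{-1/2}+o(1).
$$

Fix $u$, and write $q=|\Sigma u|X$, where $X=n\cdot u'$ and $n$ is a unit vector. For good $u'$ we have $|X|\le1+o(1)$, and so

$$
\log k\le t^2\chi\big(X^2/2+X^4/24\big)+o(1).
$$

Split $X=\sqrt{\Omega'}X_1+\sqrt{1-\Omega'}X_2$ into its Gaussian and binary parts. On the good set, the spherical cap bound gives $X_1$ a large deviation rate of at least $x^2/2+x^4/4$. Concavity of $y\mapsto\log\cosh\sqrt y$ gives $\mathbb Ee^{N\lambda X_2}\le(\cosh\lambda)^N$, so $X_2$ has rate at least $x^2/2+x^4/12$. Since $X^2\le X_1^2+X_2^2$, the rate of $X$ is at least $x^2/2+x^4/24$. This proves (5).

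*Step 2: small overlaps.* Put $\kappa=k-1$. We show that for good $u$ and $2\le r\le N$,

$$
\Big\|1_{u'\ \rm good}\Big(\kappa-\frac{t^2}2\Big(q^2-\frac\chi N\Big)\Big)\Big\|_r\le\frac rN\Big(o(1)+C\sqrt{r/N}\Big). \tag{6}
$$

The norm is over $u'$, and the $o(1)$ does not depend on $r$.

We iterate a concentration inequality, as in [18]. If $G(u')$ is Hilbert-valued and $|\nabla^3G|,|\nabla^4G|\le H$, then

$$
\|G-\mathbb EG\|_r\le C\sqrt{r/N}\,\big(\|\nabla G\|_r+N^{-1/2}\|\nabla^2G\|_r+H/N\big). \tag{7}
$$

For independent Gaussians and signs, the standard moment inequality [19] bounds the left side by $C\sqrt r$ times the $L^r$ norm of the vector of Gaussian derivatives and sign-flip differences. A flip moves one coordinate of $u'$ by at most $2/\sqrt N$. Taylor expansion of each difference to third order gives (7).

Fix $\tau,\tau'$. Below, $\Pi$ denotes a polynomial in $|\tau|,|\tau'|$. The symbol $\eta$ denotes a quantity bounded by $\Pi$ that tends to zero for fixed $\tau,\tau'$, uniformly in good $u$.

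Let $D_e$ and $D_o$ be the even and odd parts of $D$ in $u'$, and put $R=D_o-v\cdot\Sigma v'$. We have

$$
\nabla_{v'}^lD=\nabla^l\Lambda(v+v')-\nabla^l\Lambda(v').
$$

By Lemma A.1(b), the derivatives of $D_e$ and $R$ of orders one to six are therefore bounded everywhere by $\Pi$. By Lemma A.2(b), $|\nabla R|$ and $|\nabla^2D_e|$ are at most $\eta$ for good $u'$. So their expectations are also at most $\eta$.

Put $\delta_r=\eta+\Pi\sqrt{r/N}$. Apply (7) first to $\nabla R$ and $\nabla^2D_e$, then to the odd functions $R$ and $\nabla D_e$, and finally to $D_e$. This gives

$$
\|R\|_r\le C\sqrt{r/N}\,\delta_r,\qquad\|D_e-\mathbb ED_e\|_r\le C(r/N)\,\delta_r. \tag{8}
$$

To compute the mean, let $F(y)=\Lambda(v+y)-\Lambda(v)-\Lambda(y)$ for visible fields $y$. For $\zeta\sim P_\Omega$, with fourth cumulant $\kappa_4$, the cumulant expansion reads

$$
\mathbb E[\zeta\phi(\zeta)]=\mathbb E\phi'(\zeta)+\tfrac16\kappa_4\mathbb E\phi'''(\zeta)+O(\sup|\phi^{(4)}|).
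$$

Since $\sum_i|\partial_i^4F|\le\sqrt N|\nabla^4F|$, it yields, for $|\ell|\le|\tau'|$,

$$
\frac d{d\ell}\mathbb EF(\ell u')=\frac\ell N\,\mathbb E\Delta F(\ell u')+O(\Pi N^{-3/2}).
$$

Because $|s|^2=N$, we have $\Delta F(y)=|\langle s\rangle_y|^2-|\langle s\rangle_{v+y}|^2$. By Lemma A.2, its expectation is $-|\Sigma v|^2+O(\eta)$. Integrating in $\ell$ gives

$$
N\,\mathbb ED_e=-\tfrac12\beta\beta'\tau^2\tau'^2\chi+O(\eta). \tag{9}
$$

By symmetry of $\rho_{u'}$, we may replace $e^D$ in $k$ by

$$
e^{D_e}\cosh D_o=1+D_e+\tfrac12D_o^2+O\big((D_e^2+D_o^4)e^{K|v||v'|}\big).
$$

We have $\|q\|_r\le C\sqrt{r/N}$. By (8) and (9), $D_e+D_o^2/2$ thus differs from

$$
\tfrac12\beta\beta'\tau^2\tau'^2(q^2-\chi/N)
$$

by at most $\Pi(r/N)\delta_r$ in $L^r$. Also $\|D_e^2+D_o^4\|_r\le\Pi(r/N)^2$. Finally, $\iint\beta\beta'\tau^2\tau'^2d\rho_ud\rho_{u'}=t^2+o(1)$. Minkowski's inequality and dominated convergence give (6).

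*Step 3: summation.* Put $V_{i,r}=\mathbb E_u[1_{\rm good}(L_u-1)^{\otimes r}]$ for type $i$. Then $\langle V_{i,r},V_{i',r}\rangle=\mathbb E^\circ\kappa^r$, and

$$
\|Z_1-Z_2\|^2_{L^2(Q)}=\sum_{r=0}^M\binom Mr|V_{1,r}-V_{2,r}|^2 .
$$

The same expansion holds for each $Z_i$ separately.

By the central limit theorem and (6), $N\kappa$ converges with all moments to $\frac12t^2\chi(g^2-1)$, for every pair of types. So each fixed term of the sum tends to zero.

For $r\le\delta N$, Gaussian moment domination gives $\|Nq^2\|_r\le2(\chi+o(1))(r!)^{1/r}$. Using (6) and $r\le e\,(r!)^{1/r}$, we obtain

$$
\binom Mr|V_{i,r}|^2\le\Big(\alpha t^2\chi+o(1)+C\sqrt\delta+C(r!)^{-1/r}\Big)^r .
$$

For small $\delta$ and large $r$, this decays geometrically, uniformly in $N$.

For the remaining terms, choose $\alpha'>\alpha$ with $\alpha't^2\chi<1$, and put $M'=\lfloor\alpha'N\rfloor$. Since $\binom Mr\le(M/M')^r\binom{M'}r$, estimate (5) gives

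$$
\sum_{r>\delta N}\binom Mr|V_{i,r}|^2\le(M/M')^{\delta N}\,\mathbb E^\circ k^{M'}\to0 .
$$

Both claims follow. They hold along every sequence of backgrounds, and hence uniformly. ∎

## Appendix C. Proof of Theorem 1

### C.1. The sample covariance

Consider $\lfloor aN\rfloor$ examples from any of our teachers. They are uniformly sub-Gaussian, so $\|Y\|\le C$ w.o.p. Their quadratic forms concentrate, by Lemma A.1.

The Sherman–Morrison argument for independent columns [20] and Proposition A.3 show that the spectrum of $Y$ converges to $\pi_a$. They also give

$$
\frac1N\operatorname{tr}\Sigma(z-Y)^{-1}\to1-\frac1{z\omega_a(z)},\qquad
\partial_a\int\log|z-\lambda|\,d\pi_a=-\log|z\omega_a(z)|. \tag{10}
$$

The second identity comes from the matrix determinant lemma, applied as examples are added.

By (1), $|\omega_a(z)|$ is bounded above and below when $z$ is bounded and away from zero. Taking imaginary parts in the first identity of (10) gives

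$$
N^{-1}\operatorname{tr}\Sigma\varphi(Y)\to\int\varphi\,\sigma_a\,d\pi_a \tag{11}
$$

for continuous $\varphi$. Proposition A.3 then shows that $1/\sigma_a\in[c-\theta^2,c]$. Taking $\varphi(\lambda)=\lambda$ gives $\int\lambda\sigma_a\,d\pi_a=a\chi$.

### C.2. Lower bound

**Lemma C.1.** *For the reference teacher and continuous $\varphi$ with values in $[c-\theta^2,c]$,*

$$
\limsup_N\frac1N\mathbb E\log\sum_sp_0(s)e^{-s\cdot\varphi(Y)s/2}\le-\frac12-\frac12\int\log\varphi\,d\pi_a .
$$

*Proof.* We first show that for all $k$ and $\delta>0$, w.o.p.,

$$
\max_{i,l}\big|(Y^k)_{il}-\delta_{il}N^{-1}\operatorname{tr}Y^k\big|<N^{-1/2+\delta}. \tag{12}
$$

Let $G$ be $(Y^k)_{il}$ or $(Y^k)_{ii}-(Y^k)_{ll}$, with $i\ne l$. The matrix $Y^k$ is a block of $\mathcal X^{2k}$, where $\mathcal X$ is the symmetric dilation of $S/\sqrt N$. A flip changes two entries of $\mathcal X$ by $2/\sqrt N$.

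Expand the resulting change of $G$. Terms with one insertion have sum of squares $O(N^{-1})$ over all flips. Terms with more insertions carry a factor $N^{-1}$ and an entry from a fixed row of a power of $\mathcal X$. Their sum of squares is $O(N^{-2}\cdot N)$. Hence

$$
\sum_e(G-G^e)^2\le CN^{-1}(1+\|Y\|)^{C}.
$$

By Lemma A.1(c), all moments of $\sqrt N(G-\langle G\rangle)$ are bounded.

The derivative of $\langle G\rangle$ with respect to $B$, in direction $A$, is $\operatorname{Cov}(G,\sum_as^a\cdot A\tau^a)$. By Lemma A.1 it is at most $C|A|$. So $\langle G\rangle$ is Lipschitz on the convex set $\|B\|\le\theta$. Extend it by projection onto this set. Gaussian concentration bounds its fluctuations at scale $N^{-1/2}$, and its mean vanishes by symmetry under signed permutations. This proves (12).

We now use [16, Proposition 2.7 and Theorem 2.8]. Let $W$ be a symmetric random matrix of bounded norm, invariant in law under signed permutations, with a limiting spectrum of positive variance. Suppose that its powers satisfy (12) almost surely for large $N$. Consider an approximate message passing iteration with Lipschitz coordinatewise nonlinearities, independent Gaussian side information and nonsingular state evolution covariances. Its iterates then have the same empirical $W_2$ limit for $W$ as for $OWO^\top$, with $O$ Haar distributed.

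Put $A=c+\frac14-\varphi(Y)$. By uniform approximation we may assume that $W=A^{-1}$ is a polynomial in $Y$ with nondegenerate limiting spectrum, and that $\frac15\preceq A\preceq\frac35$ w.o.p.

For $0<\ell\le1$, sample $s$ with weight $e^{\ell s\cdot As/2}$, and put $y=\ell As+(\ell A)^{1/2}g$. As in [21], the density of $y$ is proportional to

$$
\exp\Big(-\frac{y\cdot Wy}{2\ell}+\sum_i\log\cosh y_i\Big).
$$

It is smooth and strongly log-concave, uniformly in $N$. Moreover $\ell\langle s\cdot As\rangle=\mathbb E[y\cdot\tanh y]$.

Consider the Langevin iteration with independent standard Gaussian vectors $g_n$,

$$
y_{n+1}=y_n-\delta(Wy_n/\ell-\tanh y_n)+\sqrt{2\delta}\,g_n,\qquad y_1=g_0.
$$

It is within $W_2$ distance $C(e^{-n\delta/C}+\sqrt\delta)\sqrt N$ of this density [22]. Absorbing the Onsager terms into the nonlinearities puts it in message passing form. The covariances are nonsingular, because each step applies $W$ to a fresh Gaussian vector and $W$ has nondegenerate spectrum.

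Thus $N^{-1}\langle s\cdot As\rangle$ is asymptotically the same for $A$ and $OAO^\top$. Integrating over $\ell$, so is the normalized log partition function.

By Jensen's inequality in $O$, the quantity in the lemma is at most $N^{-1}\log\int e^{-x\cdot\varphi(Y)x/2}$ plus $o(1)$, with $x$ uniform on the sphere of radius $\sqrt N$. The integrand decreases radially. Its spherical average is therefore at most its integral over $\mathbb R^N$ divided by the volume of the ball. This ratio is $\det\varphi(Y)^{-1/2}e^{-N/2+o(N)}$. ∎

Let $S_n$ denote the first $n$ examples. The chain rule gives

$$
N^2\Phi_N=\sum_{n<M}\mathbb E\,\mathrm{KL}\big(\mathbb P^*(\cdot\mid S_n)\,\|\,p_0\big).
$$

Each term is nonnegative and is at least $\mathbb E\log(p_\varphi/p_0)(s^{n+1})$, with $p_\varphi$ built from $S_n$. For $n/N\to a$, Lemma C.1 and (11) bound this below by

$$
\frac N2\int(1+\log\varphi-\varphi\sigma_a)\,d\pi_a+o(N).
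$$

Let $\varphi\to1/\sigma_a$ in $L^1(\pi_a)$. Fatou's lemma gives $\liminf\Phi_N\ge\int_0^\alpha j$.

### C.3. Upper bound

Let $\phi_\xi$ and $\phi_0$ be the densities of $\mathcal N(0,(c-J)^{-1})$ and $\mathcal N(0,1)^{\otimes N}$. Proposition A.3 gives $\int\sigma\,d\nu=1$, also for all smaller values of $t$. Differentiating in $t$ then gives

$$
N^{-1}\log\det(c-J)\to\gamma\big(t-\log(1+t)\big).
$$

Also $N^{-1}\log z\to\frac\gamma2\log(1+t)$. On an event $\mathcal T\subset\{\|B\|\le\theta\}$ of probability tending to one, we therefore have

$$
p_\xi(s)/p_0(s)\le e^{o(N)}\phi_\xi(s)/\phi_0(s)\qquad\text{for all }s .
$$

Conditioning the teacher on $\mathcal T$ changes the entropy of $S$ by $o(N^2)$. Hence $\Phi_N\le N^{-2}\mathbb E\log L(S)+o(1)$, where

$$
L(X)=\mathbb E\Big[\prod_{a=1}^M\frac{\phi_\xi(x^a)}{\phi_0(x^a)}\ \Big|\ \|B\|\le\theta\Big].
$$

By rotational invariance, $N^{-2}\log L(X)$ depends only on the spectral measure of $XX^\top/N$. It is Lipschitz in that measure for the $W_1$ distance.

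Let $\mathcal U$ be the set of $X$ whose spectral measure is within $\delta$ of $\pi_\alpha$. Both the binary data and the Gaussian data with density $L\phi_0^{\otimes M}$ lie in $\mathcal U$ with probability tending to one. Consequently, on $\mathcal U$,

$$
N^{-2}\log L=-N^{-2}\log\phi_0^{\otimes M}(\mathcal U)+O(\delta)+o(1).
$$

Suppose that $\alpha\ne1$. The nonzero part $\pi_\alpha^+$ of $\pi_\alpha$ has bounded density and compact support away from zero. Define

$$
\mathcal E_a(\pi)=\frac12\iint\log|\lambda-\lambda'|\,d\pi^+d\pi^++\frac{|a-1|}2\int\log\lambda\,d\pi^+ .
$$

The Wishart large deviation principle [23] has speed $N^2$ and rate $\frac12\int\lambda\,d\pi-\mathcal E_\alpha(\pi)$, up to a constant. Its lower bound places eigenvalues near the quantiles, so it also applies to $W_1$ balls.

Let $\pi^0_a$ be the measure $\pi_a$ for $\nu=\delta_1$. It minimizes the rate and has the same mean as $\pi_a$. Letting $\delta\to0$ gives

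$$
N^{-2}\log L\to\mathcal J(\alpha):=\mathcal E_\alpha(\pi_\alpha^0)-\mathcal E_\alpha(\pi_\alpha)
$$

in probability, for both kinds of data. On binary data $|\log L|\le CN^2$, so the mean converges too. Adding an example $x$ changes $\log L$ by at most $C(N+|x|^2)$. Hence $\mathcal J$ extends to a Lipschitz function with $\mathcal J(0)=0$.

It remains to differentiate $\mathcal J$. Replace $|\lambda-\lambda'|$ by $|\lambda-\lambda'+i\eta|$, use (10), and let $\eta\to0$. The bounds on $\omega_a$ justify this limit. For $a>1$ we have $z\omega_a(z)\to(a-1)/a$ as $z\to0$, and so

$$
\frac d{da}\mathcal E_a(\pi_a)=\int\Big(\tfrac12\log\lambda-\log|\lambda\omega_a|\Big)d\pi_a+\frac{a-1}2\log\frac a{a-1}.
$$

For $a<1$, removing the atom gives

$$
\frac d{da}\mathcal E_a(\pi_a)=-\int\Big(\tfrac12\log\lambda+\log|\omega_a|\Big)d\pi_a^+-\frac{1-a}2\log|\omega_a(0)| .
$$

Here $1/|\omega_a(0)|=(1-a)\sigma_a(0)$, by (10).

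By (2), both expressions equal $\frac12\int\log\sigma_a\,d\pi_a$ plus a function of $a$ alone. For $\pi_a^0$ the shrinkage is identically one. Thus $\mathcal J'=j$ almost everywhere, and $\limsup\Phi_N\le\int_0^\alpha j$.

The case $\alpha=1$ follows because $\Phi_N$ increases with $M$. This proves Theorem 1. ∎

## Appendix D. Proofs of Theorems 2–4

**Proof of Theorem 2.** Let $F(S)$ be 1-Lipschitz for the Hamming distance. We may assume $0\le F\le NM$. Pass from the teacher to the reference teacher by replacing one hidden unit at a time.

At each step, condition on the other $P-1$ units. Bad backgrounds and bad patterns contribute $O(N^{-A})$ to the change in $\mathbb EF$, for every $A$. By Proposition B.1 and Lemma A.1(c), the remaining change is at most

$$
\|Z_1-Z_2\|_{L^2(Q)}\operatorname{Var}_Q(F)^{1/2}\le o(1)\sqrt{NM}=o(N).
$$

The $P$ steps together change $\mathbb EF$ by $o(N^2)$, uniformly in $F$. Kantorovich duality gives (i).

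By Fano's inequality, applied entry by entry, the entropies of $S$ and $S^*$ differ by $o(N^2)$. Since $N^2\Phi_N=NM\log2-H(S)$, Theorem 1 gives the free energy. The identity

$$
I(\xi;S)=M\,\mathbb E\,\mathrm{KL}(p_\xi\|p_0)-N^2\Phi_N
$$

and Proposition A.3 give the mutual information.

Finally, $N\varepsilon_N=I(\xi;s^{M+1}\mid S)$ is the increment of the mutual information, and it decreases with $M$. So $\varepsilon_N\to\mathcal I'(\alpha)$ at every point of differentiability. For Gaussian priors the teacher is its own reference, so no restriction on $\alpha$ is needed. ∎

**Proof of Theorem 3.** We compare $\mathcal I$ with an upper bound on the information, as in [12].

Let $\tilde\xi$ be $\xi$ plus Gaussian noise of variance $1/\alpha$ per entry. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\tilde\xi$. By convexity,

$$
I(\xi;S)\le\tfrac12NP\log(1+\alpha)+M\,\mathbb E\,\mathrm{KL}(p_\xi\|p_{\xi'}).
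$$

Lemma A.1(b), applied along the segment from $B$ to $B'$, bounds the divergence by $C|B-B'|^2$. Also $\mathbb E|B-B'|^2\le2\beta P/\alpha$. Hence

$$
\limsup_N I(\xi;S)/N^2\le\tfrac\gamma2\log(1+\alpha)+C\gamma ,
$$

with $C$ independent of $\alpha$.

Write $\mathcal I(\alpha)=\mathcal I_*(\alpha)+\alpha\gamma h_0$, where $\mathcal I_*\ge0$ is the limiting information for the reference teacher. If $\Omega_\tau<1$, then $\mathcal I$ grows linearly, and the claim follows.

If $\Omega_\xi=0$, then $I(\xi;S)\le NP\log2$. It suffices to show that $\mathcal I_*$ is unbounded. For the reference teacher, clip the spectrum of $SS^\top/M$ to $[1/c,1/(c-\theta^2)]$ and invert. By Proposition A.3, this estimates $J$ with mean squared error at most $CN/\alpha+o(N)$.

Condition on the first $n=\lfloor\min(N,P)/2\rfloor$ rows of $\xi$. The off-diagonal $(N-n)\times n$ block of $J$ is then Gaussian, and w.o.p. its covariance eigenvalues are at least $1/(CN)$. The Gaussian rate-distortion bound gives $\mathcal I_*(\alpha)\ge C^{-1}\log\alpha-C$. ∎

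**Proof of Theorem 4.** (i) Fix $\mu$. Condition on the other patterns and on the student's private randomness. For a unit vector $w(S)$, Cauchy–Schwarz gives

$$
\mathbb E\big[1_{\rm good}(w\cdot u_\mu)^{2r}\big]
\le\mathbb E_Q\Big|\mathbb E_u\Big[1_{\rm good}\,u^{\otimes2r}\prod_aL_u(s^a)\Big]\Big|
\le\big(\mathbb E^\circ[k^M(u\cdot u')^{2r}]\big)^{1/2}.
$$

Proposition B.1 bounds $\mathbb E^\circ k^{M'}$ at a slightly larger load. By Hölder's inequality, the right side is therefore at most $C_rN^{-r/2}$. Take $r$ large, and apply Markov's inequality and a union bound.

(ii) Let $\varphi$ be Lipschitz with values in $[c-\theta^2,c]$. Under the coupling of Theorem 2,

$$
\mathbb E|\varphi(Y)-\varphi(Y^*)|=o(\sqrt N).
$$

By (3), Ising models with couplings in this spectral range have bounded covariance. Their log partition functions are thus $C\sqrt N$-Lipschitz in the couplings. So Lemma C.1 holds for the teacher as well. With (11) and Proposition A.3, it gives

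$$
\limsup_N\frac1N\mathbb E\,\mathrm{KL}(p_\xi\|p_\varphi)\le\gamma h+\frac12\int(\varphi\sigma_\alpha-1-\log\varphi)\,d\pi_\alpha .
$$

Choose $\varphi$ close to $1/\sigma_\alpha$ in $L^1(\pi_\alpha)$. ∎
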